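**A SHORT PROOF THAT SEPARATING PARTITION, NODE PARTITION AND LIFTED 2-COVER INEQUALITIES IS NP-HARD**

Claude

*Autonomous unpublished manuscript*

Grötschel, Monma and Stoer showed that separation is NP-hard for Steiner partition, partition, node partition, and lifted 2-cover inequalities when nodes of connectivity type 0 are allowed. We give an elementary proof for all four classes that assumes only the NP-completeness of 3-SAT. It uses neither multiway cuts nor the ellipsoid method. It also shows that detecting a violated inequality is strongly NP-complete, even for points of the unit cube that satisfy all cut and node cut inequalities.

*Subject classifications:* Programming, integer: cutting planes, complexity of separation. Networks/graphs: survivable network design.

---

A cutting plane algorithm for survivable network design must repeatedly find valid inequalities that its current fractional solution violates. Grötschel, Monma and Stoer (1992) use heuristics to search for partition, node partition, and lifted 2-cover inequalities. Their main theoretical result, the Corollary in their Section 4.2, justifies this choice: exact separation is NP-hard for these three classes, and also for the partition inequalities of the Steiner tree problem.

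Their argument, the only earlier proof known to us, has three stages. It starts from the NP-hardness of the 3-way cut problem, a substantial theorem of Dahlhaus et al. (1994). With the help of minimum cut computations, it reduces that problem to finding an inequality of largest relative violation, a problem called RELSEP. Finally, it reduces RELSEP to separation by two applications of the ellipsoid-based theory of Grötschel, Lovász and Schrijver (1988). The middle stage is written out for the Steiner class, and the other three classes are said to be similar.

We replace all three stages by two counting arguments, each about a cycle. The first places the literals and variables of a formula on a cycle whose edge values are slightly below 1. One identity for the slack then shows that a Steiner partition inequality can be violated only by encoding a satisfying assignment. The second attaches a hexagon to one terminal, which transfers the result to the other three classes at once.

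Some ingredients have antecedents. Adding edges between terminals and scaling the edge values already occur in the reduction of Grötschel, Monma and Stoer. Terminals that stand for literals occur in the planar multiway cut reduction of Dahlhaus et al. Our counts on the hexagon are the usual validity arguments for these inequalities, including the rounding step familiar from Mahjoub (1994). Finet and Drouin-Touchette (2026) recently reduced 3-SAT to the separation of comb inequalities by a different construction. Our instances use nodes of type 0. Without such nodes, partition inequalities can be separated in polynomial time; see Cunningham (1985), Barahona (1992), and Kerivin and Mahjoub (2002).

Section 1 defines the four classes. Section 2 treats the Steiner class, and Section 3 the other three. Section 4 draws the conclusions for separation and RELSEP.

## 1. NOTATION AND THE FOUR CLASSES OF INEQUALITIES

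Let $G=(V,E)$ be a graph with *node types* $r\in\{0,1,2\}^V$. A *terminal* is a node of positive type. The type of a nonempty set $W\subseteq V$ is $r(W):=\max_{v\in W}r_v$. We write $\delta(W)$, or $\delta_G(W)$, for the set of edges with exactly one end in $W$, and $x(F):=\sum_{e\in F}x_e$ for $F\subseteq E$.

A family $\mathcal W=\{W_1,\dots,W_p\}$ of node sets is *admissible* if its members are pairwise disjoint and each contains a terminal. Let $\mathcal W_1$ and $\mathcal W_2$ be its subfamilies of sets of type 1 and type 2, and put

$$\delta(\mathcal W):=\delta(W_1)\cup\dots\cup\delta(W_p).$$

**Steiner partition inequalities.** Here $r\in\{0,1\}^V$, and $\mathcal W$ is an admissible partition of $V$:

$$x(\delta(\mathcal W))\ge p-1. \tag{1}$$

**Partition inequalities.** Here $\mathcal W$ is an admissible partition of $V$:

$$x(\delta(\mathcal W))\ge\begin{cases}p&\text{if }|\mathcal W_2|\ge2,\\ p-1&\text{if }|\mathcal W_2|=1.\end{cases} \tag{2}$$

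**Node partition inequalities.** Here $z\in V$, and $\mathcal W$ is an admissible partition of $V\setminus\{z\}$ with $|\mathcal W_2|\ge2$:

$$x\big(\delta_G(\mathcal W_1)\cup\delta_{G-z}(\mathcal W_2)\big)\ge p-1. \tag{3}$$

**Lifted 2-cover inequalities.** Here $\mathcal W$ is an admissible partition of a set $H\subseteq V$, the *handle*, into $p\ge3$ parts. The set $T\subseteq\delta(H)$ of *teeth* has odd size at least 3. A part of type 1 meets no tooth, and a part of type 2 meets at most two:

$$x(\delta(\mathcal W)\setminus T)\ge p-\lfloor|T|/2\rfloor. \tag{4}$$

These are, in order, inequalities (8), (3), (4) and (5) of Grötschel, Monma and Stoer, with the coefficients of each edge collected. For node partitions, the requirement that every part contain a terminal is implicit there; it is needed for validity.

We also mention two basic classes. The *cut inequalities* are $x(\delta(W))\ge\min\{r(W),r(V\setminus W)\}$ for $\emptyset\ne W\ne V$. The *node cut inequalities* are $x(\delta_{G-z}(W))\ge1$, where $W$ and its complement in $V\setminus\{z\}$ both have type 2.

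**The separation problem for a class.** *The input is $G$, $r$ and a rational vector $y\ge0$ indexed by $E$. The task is to return an inequality of the class that $y$ violates, or to report that there is none.*

The only outside result needed is the NP-completeness of 3-SAT: deciding whether a set of clauses, each consisting of three distinct literals, is satisfiable (Garey and Johnson 1979, Theorem 3.1). A clause containing a literal and its negation can be deleted, so we assume that each clause involves three distinct variables.

## 2. STEINER PARTITION INEQUALITIES

Let $\Phi$ be such a formula, with $m$ clauses and variables $v_1,\dots,v_n$, where $n\ge2$. Denote the two literals of $v_i$ by $a_i$ and $\bar a_i$. The graph $G$ has one node for each literal, each variable and each clause. The $2n$ literals have type 1, and all other nodes have type 0. Put $k:=2n-1$. The edges and their values are as follows.

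- The literals and variables form the cycle
$$C=(a_1,v_1,\bar a_1,\ a_2,v_2,\bar a_2,\ \dots,\ a_n,v_n,\bar a_n).$$
Each edge of $C$ has value $y_e:=1-1/k$.
- Each clause is joined to its three literals and to its three variables. Each of these *clause edges* has value $y_e:=1/(k(4m+1))$.

**Theorem 1.** *The vector $y$ violates a Steiner partition inequality if and only if $\Phi$ is satisfiable.*

**Proof.** Inequality (1) is trivial for $p=1$. Let $\mathcal W$ be an admissible partition with $p\ge2$ parts, and let $\delta(\mathcal W)$ consist of $\alpha$ edges of $C$ and $\beta$ clause edges. Every part contains a literal, so $p\le2n$ and every part meets $C$. Deleting the $\alpha$ cut edges breaks $C$ into $\alpha$ paths, each lying within one part. Hence $\alpha\ge p$. Substituting the edge values gives

$$k\,\big[\,y(\delta(\mathcal W))-(p-1)\,\big]=(k-1)(\alpha-p)+(2n-p)+\frac{\beta}{4m+1}-1.$$

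The first two terms on the right are nonnegative integers, and $k>1$. So the inequality is violated if and only if

$$\alpha=p=2n\quad\text{and}\quad\beta\le4m. \tag{5}$$

Suppose that $\Phi$ has a satisfying assignment. Form one part for each literal. Put each variable into the part of its true literal, and each clause into the part of one of its true literals. Then $\alpha=p=2n$, and exactly four of the six edges at each clause are cut. Thus (5) holds.

Conversely, suppose that (5) holds. Then each part contains exactly one literal and meets $C$ in a single path. Therefore $v_i$ shares its part with exactly one of its two neighbors $a_i,\bar a_i$ on $C$. Declare that literal true. Each part now meets $C$ either in a false literal alone or in a true literal and its variable. So at least four edges are cut at each clause, and if exactly four are cut, the clause is adjacent to a true literal. Since $\beta\le4m$, exactly four are cut at every clause, and $\Phi$ is satisfied. ∎

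## 3. PARTITION, NODE PARTITION AND LIFTED 2-COVER INEQUALITIES

Now let $G=(V,E)$ be any graph with types $r\in\{0,1\}^V$, edge values $y\ge0$ and a terminal $u_1$. Add five new nodes $u_2,\dots,u_6$ and the hexagon

$$Q=(u_1,u_2,u_3,u_4,u_5,u_6).$$

Give its six nodes type 2 and its six edges value 1. Also add the chord $u_2u_5$, and any further edges if desired, all with value 0. Call the result $(G',r',y')$.

**Theorem 2.** *For each of the classes (2), (3) and (4), the vector $y'$ violates an inequality of that class for $(G',r')$ if and only if $y$ violates a Steiner partition inequality for $(G,r)$.*

**Proof.** Suppose that an admissible partition $\mathcal W$ of $V$ into $p$ parts has $d:=y(\delta_G(\mathcal W))<p-1$. In $G'$, the part containing $u_1$ has type 2. Extend $\mathcal W$ as follows.

| Class | Parts added | Other data | Left side at $y'$ | Right side |
|---|---|---|---|---|
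| (2) | $\{u_2,\dots,u_6\}$ | none | $d+2$ | $p+1$ |
| (3) | $\{u_3,\dots,u_6\}$ | $z=u_2$ | $d+1$ | $p$ |
| (4) | $\{u_2\},\ \{u_3\}$ | $T=\{u_1u_6,\ u_2u_5,\ u_3u_4\}$ | $d+2$ | $p+1$ |

Each row gives a violated inequality of its class.

Conversely, suppose that $y$ satisfies all inequalities (1). Take any inequality (2), (3) or (4) for $(G',r')$, and write it as $x(F)\ge b$. Let $\mathcal W$ be its family, and put $p_i:=|\mathcal W_i|$, so that $p=p_1+p_2$.

The parts of type 1 avoid $Q$, so they lie in $V\setminus\{u_1\}$. Together with the rest of $V$, which contains $u_1$, they form an admissible partition of $V$ into $p_1+1$ parts. Hence $y(\delta_G(\mathcal W_1))\ge p_1$. In all three classes $\delta_G(\mathcal W_1)\subseteq F$; in (4) this is because no tooth meets a part of type 1. Writing $f$ for the number of edges of $Q$ in $F$, we obtain

$$y'(F)\ge p_1+f.$$

It remains to bound $f$. Every part of type 2 contains a node of $Q$. If $p_2\ge2$, at least two edges of $Q$ therefore leave each such part.

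*Class (2).* If $p_2=1$, then $b=p_1$ and $f\ge0$ suffices. If $p_2\ge2$, then $f\ge p_2$, since an edge leaves at most two parts.

*Class (3).* The graph $Q-z$ is connected, whether or not $z$ lies on $Q$. Its nodes are distributed over exactly the $p_2$ parts of type 2. So at least $p_2-1$ of its edges join different parts, and $f\ge p_2-1$.

*Class (4).* There are at least three teeth and at most two meet any part, so $p_2\ge2$. A tooth leaves only one part. Any other edge leaves at most two parts, and belongs to $F$ if it leaves any. Thus $2f+|T|\ge2p_2$. As $f$ is an integer, $f\ge p_2-\lfloor|T|/2\rfloor$.

In every case $p_1+f\ge b$, so $y'$ satisfies the inequality. ∎

## 4. COMPLEXITY OF SEPARATION

**Corollary.** *With nodes of type 0 allowed, the separation problem is NP-hard for each of the classes (1)–(4). More precisely, deciding whether a given vector violates an inequality of the class is strongly NP-complete. This remains true for complete graphs and vectors in $[0,1]^E$ that satisfy all cut and node cut inequalities.*

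**Proof.** A violation is certified by $\mathcal W$, together with $z$ or $T$ where needed, so the decision problems are in NP. Theorems 1 and 2 reduce 3-SAT to each of them in polynomial time. All edge values lie in $[0,1]$ and have the common denominator $(2n-1)(4m+1)$. The graphs can be made complete by edges of value 0, which do not affect (1) and are permitted in Theorem 2.

By (5), the vector $y$ of Section 2 satisfies (1) whenever $p=2$, so it satisfies all cut inequalities. There are no node cut inequalities for $(G,r)$. In $G'$, a cut that splits $Q$ has value at least 2. Any other cut between terminals has right side 1 and separates two terminals of $G$, so it has value at least 1. Finally, $y'$ satisfies the node cut inequalities because $Q-z$ is connected for every $z$. ∎

An algorithm for RELSEP must in particular decide whether any inequality of the class is violated. So RELSEP is NP-hard for all four classes, which is the content of Theorems 7 and 8 of Grötschel, Monma and Stoer. Their Theorem 9, the general equivalence of RELSEP and separation, is neither used nor reproved here.

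**Remark.** The original reduction for the Steiner class uses only three terminals. This refinement also needs no ellipsoid method, if one accepts the theorem of Dahlhaus et al. that it is NP-complete to decide whether three given nodes can be pairwise separated by deleting at most $K$ edges. Give these three nodes type 1 and all others type 0. Give every edge the value $1/(2K+2)$, and add a triangle on the terminals with edge values $1/2$. An admissible partition into two parts cuts two triangle edges, and so satisfies (1). One into three parts that cuts $\beta$ original edges violates (1) exactly when $3/2+\beta/(2K+2)<2$, that is, when $\beta\le K$. Theorem 2 then gives hardness for the other three classes with eight terminals.
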